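# Associative Exception-Based Updates of Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota and Leite showed that two causal rejection semantics can be obtained from binary operators that weaken old rules by adding exceptions to their RE-models. They left open how disjunctive programs should be updated, whether such an operator can be associative, and whether one notion of equivalence can support both syntax-independence and the other desirable properties.

This paper answers the three questions with one construction, over finite propositional alphabets. A rule is viewed as a set of arrows between neighbouring interpretations, and newer arrows replace older ones. The resulting exception-based operator is associative on all rule bases, and it coincides with the update answer set semantics on non-disjunctive programs without local cycles. It has fourteen of the seventeen semantic properties listed by Slota and Leite, all under a single equivalence. We characterise exactly when two programs are interchangeable under this operator, and we condense every sequence of disjunctive programs into one such program that replaces it both as an original program and as an update.

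Finally, we show that associativity largely forces this semantics. Any associative, syntax-independent exception-based operator that obeys five further principles assigns the same stable models to constraint-free sequences, except possibly at interpretations where a single program contradicts itself.

## 1. Introduction

A knowledge base that describes a changing world has to absorb information that contradicts it. For classical logic, this task is described by a binary operator on knowledge bases, which is judged by postulates such as those of Katsuno and Mendelzon [12]. For answer-set programs, the established approaches assign models to whole sequences of programs. A binary operator is harder to obtain, because its result must have the right stable models and must also retain whatever later updates will need.

### Rule Updates

Under the *causal rejection principle*, an old rule may be violated only if a newer rule with the opposite head is applicable. It underlies the justified update (JU) semantics [14], the update answer set (UA) semantics [8], and the dynamic stable and refined dynamic stable semantics [2, 1]. The principle compares single head literals, so it does not say when a disjunctive rule is rejected.

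The closest earlier treatment of disjunction is that of inheritance programs [6], where a rule is overridden when each of its head literals is overridden through strong negation. The stable models in this paper follow the same idea. Inheritance programs, however, give a semantics to a hierarchy of programs. They do not provide an operator on ordinary programs.

### Exception-Based Updates

Strong equivalence is too coarse a basis for rule update operators [17]. Slota and Leite [18] therefore introduced RE-models and defined updates by adding *exceptions* to the RE-models of each old rule. Their operators capture the JU- and UA-semantics up to local cycles. After testing them against seventeen semantic properties, they identified three difficulties.

1. On disjunctive programs, Non-interference and Augmentation fail. For example, the result can depend on the order of two updates that share no atom. They name updates of disjunctive programs as an important open problem.
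2. They report that none of their operators is associative, and suggest that context-aware exception functions might be. Associativity allows several updates to be merged before the program to be updated is known. It is easy to obtain if the result may record the order of updates, as programs with preferences do [7]. Here the result must be an ordinary rule base.
3. Their operators are syntax-independent only under RR-equivalence, and postulate (P2.1) holds only under weaker notions. They ask for an equivalence between RE- and RR-equivalence that supports both.

### Towards an Algebra of Updates

An interpretation that violates a rule can be repaired by changing any one head atom. We draw an arrow for each such repair, so that a program orients some edges of the hypercube of interpretations. These arrows can be read off the RE-models. An update erases the old arrows on every edge that it orients, and an old rule stops excluding an interpretation when its last arrow out of that interpretation is erased.

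Orienting the hypercube by conditional statements is familiar from CP-nets [5], and letting one orientation take precedence over another is the composition of sign vectors [4]. We show that this composition can be carried out inside RE-models, by exceptions alone. The main contributions are as follows:

- We define an exception-based operator that is associative and satisfies Non-interference and Augmentation on arbitrary rule bases. It extends the UA-semantics for programs without local cycles (Theorems 8 and 10).
- We give a monotonic semantics that characterises interchangeability in all updates by this operator (Theorem 12). We also give the equivalence requested in item 3 (Theorem 13).
- We condense any sequence of disjunctive programs into a single one that can replace it in any context (Theorem 15).
- We prove a uniqueness theorem for constraint-free sequences, away from conflicts inside a single program. Under the principles of Section 7, associativity forces both that *all* head literals must be contradicted and that rejected rules cannot reject (Theorem 18).

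Section 2 gives the background. Section 3 introduces arrows and Section 4 the operator. Sections 5 and 6 treat program equivalence and state condensing. Section 7 examines what associativity forces, and Section 8 concludes. All proofs are in the appendices.

## 2. Background

### 2.1. Logic Programs

We fix a finite set $\mathcal A$ of at least two atoms. An *interpretation* is a subset of $\mathcal A$, and $J\triangle p$ is $J$ with the truth value of $p$ changed. A *literal* is an atom $p$ or its default negation ${\sim}p$, and $\overline L$ is the complement of $L$.

A *rule* $\pi=(H\leftarrow B)$ has a head $H$, which is a set of literals read disjunctively, and a body $B$, which is a set of literals read conjunctively. We write $H^+,B^+$ for their positive atoms and $H^-,B^-$ for their negated atoms. The rule is a *constraint* if $H=\emptyset$ and *non-disjunctive* if $|H|\le1$. A *program* is a set of rules. The word *model* without qualification means classical model.

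Let $\mathcal X$ be the set of pairs $(I,J)$ with $I\subseteq J\subseteq\mathcal A$. We call $J$ the *top* of $(I,J)$. It is convenient to describe RE-models through their complement. The set $C(\pi)$ of *countermodels* of $\pi$ consists of the pairs with

$$B^+\subseteq I,\qquad H^+\cap I=\emptyset,\qquad H^-\subseteq J,\qquad B^-\cap J=\emptyset. \tag{1}$$

All other pairs are *RE-models* of $\pi$ [18, Appendix A]. The countermodels of a program are those of its rules. An interpretation $J$ is a model exactly when $(J,J)$ is an RE-model. A model $J$ is *stable* when every $(I,J)$ with $I\subsetneq J$ is a countermodel. The *SE-models* [19] are the RE-models whose top is a model.

A rule or program is *tautological* if it has no countermodel, and *valid* if every interpretation is a model. The choice rule $p;{\sim}p$ is valid but not tautological.

A rule is *canonical* if its body is consistent and shares no atom with its head. Every non-tautological rule can be made canonical, with the same RE-models, by deleting the head literals whose complements occur in the body [18]. Unless stated otherwise, rules are canonical.

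We use three kinds of elementary rules, whose countermodels follow from (1). Put $e(J,p)=(J\setminus\{p\},\,J\cup\{p\})$.

- The constraint $c(J)$ has as its body all literals true in $J$. Its only countermodel is $(J,J)$.
- The rule $a(J,p)$ has as its head the literal on $p$ that is false in $J$, and as its body the literals on the other atoms that are true in $J$. Its countermodels are $(J,J)$ and $e(J,p)$.
- For $I\subsetneq J$, the valid rule $s(I,J)$ has $H^+=H^-=J\setminus I$, $B^+=I$ and $B^-=\mathcal A\setminus J$. Its only countermodel is $(I,J)$.

In particular, every subset of $\mathcal X$ is the set of countermodels of a program.

### 2.2. Rule Updates

A *sequence* is a finite sequence of programs $\mathbf P=\langle P_i\rangle_{i<n}$. We write $\mathrm{sat}(\mathbf P,J)$ for the set of its rules that $J$ satisfies. A *dynamic logic program* (DLP) is a sequence of non-disjunctive programs, whose rules need not be canonical. A *local cycle* is a rule in which some atom occurs in both head and body.

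Under the JU-semantics, a rule of a DLP is *rejected* in $J$ if a later program contains a rule with the complementary head literal and a body true in $J$. Under the UA-semantics, the rejecting rule must itself be unrejected. In either case, $J$ is a *JU-model* or *UA-model* if it is a stable model of the unrejected rules. The four causal rejection semantics named in the introduction agree on acyclic DLPs [11, 1].

Four *syntactic properties* are considered in [18]. They concern the stable models $J$ assigned to a DLP.

- *Support:* every atom of $J$ is the head of a rule whose body is true in $J$.
- *Fact update:* for a sequence of consistent sets of facts, the only such $J$ consists of the atoms whose latest fact is positive.
- *Causal rejection:* for every rule violated by $J$, a later program contains a rule with the complementary head and a body true in $J$.
- *Acyclic justified update:* an acyclic DLP is assigned exactly its JU-models.

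### 2.3. Exception-Based Operators

A *rule base* is a set of rules and programs, called its *elements*. Its models, RE-models, SE-models and stable models are those of the program formed by all its rules. We identify each element with its set of countermodels. A rule base $R$ *RR-entails* $S$ if every non-empty element of $S$ belongs to $R$. It *RMR-entails* $S$ if every non-empty element of $S$ is included in an element of $R$. RE- and SE-entailment are inclusion of the respective models. Each entailment induces an equivalence.

An operator $\otimes$ on rule bases is *exception-based* if

$$R\otimes U=\{\,C\setminus\varepsilon(C,R,U)\mid C\in R\,\}\cup U$$

for some function $\varepsilon$ of the sets of countermodels. It is *simple* if $\varepsilon(C,R,U)$ has the form $\bigcup_{D\in U}\delta(C,D)$. For a sequence, $\bigotimes\mathbf P$ is obtained by starting from $\emptyset$ and updating from left to right. Each old element thus has a *descendant* in the result, whose countermodels are among its own.

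## 3. Rules as Sets of Arrows

We regard the interpretations as the vertices of a hypercube. The pair $e(J,p)$ is the *edge* with *endpoints* $J$ and $J\triangle p$.

**Definition 1 (Arrow).** Let $C\subseteq\mathcal X$. An interpretation $J$ *violates* $C$ if $(J,J)\in C$. The pair $(J,p)$ is an *arrow* of $C$ if $J$ violates $C$, $J\triangle p$ does not, and $e(J,p)\in C$. This arrow lies *on* $e(J,p)$, *leaves* $J$ and *enters* $J\triangle p$. Its *reverse* is $(J\triangle p,p)$.

We write $\partial C$ for the set of edges that carry an arrow of $C$. An interpretation is *rigid* in $C$ if it violates $C$ and no arrow of $C$ leaves it. The arrows, the rigid interpretations and the set $\partial R$ of a rule base $R$ are the unions of those of its elements.

An arrow expresses what [18] calls forcing a truth value. For rules it has a simple syntactic meaning.

**Proposition 2 (Arrows of a Rule).** *A canonical rule has the arrow $(J,p)$ if and only if $J$ violates it and $p$ occurs in its head.*

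*Proof.* See Appendix A. ∎

For example, over $\{p,q\}$ the interpretation $\emptyset$ violates each of the rules

$$p;q.\qquad\qquad p\leftarrow{\sim}q.\qquad\qquad\leftarrow{\sim}p,{\sim}q.$$

They have two, one and no arrows, respectively.

We now erase arrows by introducing exceptions. When an interpretation ceases to violate a rule, the countermodels around it must also be removed. Otherwise they would create new arrows or lend it support that no rule gave.

**Definition 3 (Erasure).** Let $C\subseteq\mathcal X$ and let $E$ be a set of edges. We say that $E$ *releases* $J$ from $C$ if some arrow of $C$ leaves $J$ and all such arrows lie on edges of $E$. The set $C\ominus E$ is obtained from $C$ by removing

1. the edges in $\partial C\cap E$;
2. the pairs whose top is released;
3. the edges that have a released endpoint.

For a rule base, $R\ominus E=\{C\ominus E\mid C\in R\}$.

**Lemma 4 (Properties of Erasure).**

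1. *The interpretations that violate $C\ominus E$ are those that violate $C$ and are not released. The arrows of $C\ominus E$ are the arrows of $C$ on edges outside $E$. The rigid interpretations are unchanged.*
2. *$(C\ominus E)\ominus E'=C\ominus(E\cup E')$.*
3. *If $\partial C\cap E=\emptyset$, then $C\ominus E=C$.*
4. *If $J$ does not violate $C$, then a pair in $C$ with top $J$ is removed exactly when it belongs to $\partial C\cap E$.*

*Proof.* See Appendix A. ∎

## 4. An Associative Exception-Based Operator

**Definition 5 (Arrow Operator).** For rule bases $R$ and $U$, let

$$R\oplus U=(R\ominus\partial U)\cup U.$$

This operator is exception-based, with $\varepsilon(C,R,U)=C\setminus(C\ominus\partial U)$.

*Example.* Over $\{p,q\}$, the rule $p;q$ has the countermodels $(\emptyset,\emptyset)$, $(\emptyset,\{p\})$, $(\emptyset,\{q\})$ and $(\emptyset,\{p,q\})$. An update by $\{{\sim}p.\}$ removes only $(\emptyset,\{p\})$, and the result has the single stable model $\{q\}$. The missing edge records that one disjunct has been contradicted. A further update by $\{{\sim}q.\}$ removes $(\emptyset,\{q\})$ and releases $\emptyset$, which becomes the only stable model. An update by both facts at once also releases $\emptyset$, although neither fact does so alone. Hence $\oplus$ is not simple.

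### 4.1. Syntactic Properties

The models of an iterated update can be described without RE-models.

**Definition 6 (Admissible Interpretation).** Let $L$ be a literal on $p$ that is false in $J$. A rule *contradicts* $L$ in $J$ if it has the arrow $(J\triangle p,p)$. Equivalently, its body is true in $J$, its only head literal true in $J$ is $\overline L$, and $L$ is not in its head.

A rule of a sequence $\mathbf P$ that is violated by $J$ is *overridden* if it is not a constraint and each of its head literals is contradicted in $J$ by some rule of a later program. We call $J$ *admissible* for $\mathbf P$ if every rule that it violates is overridden.

Admissibility is the causal rejection principle applied after shifting [3], that is, after replacing each rule by the non-tautological rules obtained by moving all but one head literal into the body. Shifting preserves arrows but loses support in the presence of head cycles. The operator keeps that support.

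**Theorem 7 (Models of an Iterated Update).** *The models of $\bigoplus\mathbf P$ are the interpretations admissible for $\mathbf P$. An interpretation $J$ is a stable model of $\bigoplus\mathbf P$ if and only if it is admissible and is a stable model of $\mathrm{sat}(\mathbf P,J)$.*

**Theorem 8 (Syntactic Properties).** *The operator $\oplus$ respects support, fact update, causal rejection and acyclic justified update. For every DLP $\mathbf P$ without local cycles, the stable models of $\bigoplus\mathbf P$ are the UA-models of $\mathbf P$.*

On disjunctive facts, the operator is a local form of lexicographic belief revision [16].

**Proposition 9 (Disjunctive Facts).** *Let each program of $\mathbf P$ consist of one rule with an empty body and a non-empty head. Call $K$ better than $J$ if some rule distinguishes them and $K$ satisfies the last such rule. Then $J$ is a model of $\bigoplus\mathbf P$ if and only if no $J\triangle p$ is better than $J$. Moreover, $\bigoplus\mathbf P$ has a stable model.*

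*Proofs.* See Appendix B. ∎

### 4.2. Semantic Properties

Table 1 lists fourteen of the seventeen properties in [18, Table 2]. The first nine are all of its traditional properties of rule updates, and the others are reformulated belief update postulates. The notions PR and ER are defined in Section 5.

**Table 1.** Properties of $\oplus$ on arbitrary rule bases. An empty cell means that no claim is made.

| Property | Formalisation | RR | RMR, RE, SE | PR, ER |
|---|---|:-:|:-:|:-:|
| Initialisation | $\emptyset\oplus U\equiv U$ | ✓ | ✓ | ✓ |
| Disjointness | $(R\cup S)\oplus U\equiv(R\oplus U)\cup(S\oplus U)$ if $R,S$ share no atom | ✓ | ✓ | ✓ |
| Non-interference | $(R\oplus U)\oplus V\equiv(R\oplus V)\oplus U$ if $U,V$ share no atom | ✓ | ✓ | ✓ |
| Tautology | $R\oplus U\equiv R$ if $U$ is tautological | ✓ | ✓ | ✓ |
| Immunity to Tautologies | $(R\cup S)\oplus(U\cup V)\equiv R\oplus U$ if $S,V$ are tautological | ✓ | ✓ | ✓ |
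| Idempotence | $R\oplus R\equiv R$ | | ✓ | ✓ |
| Absorption | $(R\oplus U)\oplus U\equiv R\oplus U$ | | ✓ | ✓ |
| Augmentation | $(R\oplus U)\oplus V\equiv R\oplus V$ if $U\subseteq V$ | | ✓ | ✓ |
| Associativity | $R\oplus(U\oplus V)\equiv(R\oplus U)\oplus V$ | ✓ | ✓ | ✓ |
| (P1) | $R\oplus U\models U$ | ✓ | ✓ | ✓ |
| (P2.⊤) | $R\oplus\emptyset\equiv R$ | ✓ | ✓ | ✓ |
| (P2.1) | $R\cup U\models R\oplus U$ | | ✓ | ✓ |
| (P4) | $R\oplus U\equiv S\oplus V$ if $R\equiv S$ and $U\equiv V$ | ✓ | | ✓ |
| (P5) | $(R\oplus U)\cup V\models R\oplus(U\cup V)$ | | ✓ | ✓ |

Call a preorder $\models$ on rule bases *suitable* if it meets three conditions:

- RR-entailment implies it;
- $R\models S$ and $R\models S'$ together imply $R\models S\cup S'$;
- $R\models R\ominus E$ for all $R$ and $E$.

RMR-, RE- and SE-entailment are suitable, because erasure only removes countermodels.

**Theorem 10 (Semantic Properties).** *The operator $\oplus$ has the properties marked in the column RR of Table 1. Under every suitable entailment, it has all properties in the table, except possibly (P4).*

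*Proof.* See Appendix B. ∎

The remaining three properties of [18] conflict with acyclic justified update, as the examples given there show.

- (P2.2) requires $(R\cup U)\oplus U\models R$. This fails for $R=\{p.\}$ and $U=\{{\sim}p.\}$.
- (P6) requires $R\oplus U\equiv R\oplus V$ whenever $R\oplus U\models V$ and $R\oplus V\models U$. Given (P2.⊤), this fails for $R=\{p.,\,{\sim}p.\}$, $U=\emptyset$ and $V=\{{\sim}p.\}$.
- (P3), read for stable models, requires the result to have one if both arguments do. This fails for $\{p.\}$ updated by $\{q\leftarrow p.,\ {\sim}q\leftarrow p.\}$.

## 5. Program Equivalence

SE-models tell when two programs can replace each other in every union [15, 19]. We now give the corresponding semantics for updates by $\oplus$.

**Definition 11 (Profile).** The *profile* of a rule base $R$ at $J$ is $\top$ if $J$ is rigid in $R$. Otherwise it is the triple $(O,M,T)$, where

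- $O$ is the set of atoms $p$ such that $(J,p)$ is an arrow of $R$;
- $M$ is the set of atoms $p$ such that $e(J,p)\in\partial R$;
- $T$ is the set of all $I\subsetneq J$ such that $(I,J)$ belongs to $\partial R$ or to an element of $R$ that $J$ does not violate.

Triples are ordered by componentwise inclusion, and $\top$ lies above them all. We write $R\models_{\mathrm{PR}}S$ if, at every $J$, the profile of $R$ is at least that of $S$.

The profile of a union is the join of the profiles, so this semantics is monotonic. It also forgets how a program is divided into rules.

**Theorem 12 (Characterisation of Update Equivalence).**

1. *$J$ is a stable model of $R$ if and only if the profile of $R$ at $J$ is a triple in which $O=\emptyset$ and $T$ contains all proper subsets of $J$.*
2. *The profile of $R\oplus U$ at $J$ is $\top$ if that of $R$ or $U$ is. Otherwise it is*
$$\big((O_R\setminus M_U)\cup O_U,\ \ M_R\cup M_U,\ \ T_R\cup T_U\big).$$
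3. *$R\equiv_{\mathrm{PR}}S$ if and only if $P\oplus R\oplus U$ and $P\oplus S\oplus U$ have the same stable models for all programs $P$ and $U$.*

*Proof.* See Appendix C. ∎

PR-equivalence does not imply RE-equivalence. The programs $\{{\sim}p;{\sim}q.\}$ and $\{{\sim}p\leftarrow q.,\ {\sim}q\leftarrow p.\}$ have the same profiles, but only the first has the countermodel $(\emptyset,\{p,q\})$. To answer the third question of [18] as it was posed, define

$$R\models_{\mathrm{ER}}S\quad\text{if}\quad\partial S\subseteq\partial R\ \text{ and }\ R\ominus E\models_{\mathrm{RE}}S\ominus E\ \text{ for every set of edges }E.$$

**Theorem 13 (A Single Notion of Equivalence).** *All fourteen properties in Table 1 hold under PR, and all hold under ER. PR-equivalence lies between SE- and RR-equivalence. ER-equivalence is strictly stronger than RE-equivalence and strictly weaker than RR-equivalence.*

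*Proof.* See Appendix C. ∎

## 6. State Condensing

The condensing operators of [18] replace an initial segment of a DLP by one program. We can now replace any segment of any sequence. The construction extends their use of choice rules and blocking conditions.

Call a rule *active* if its head is non-empty and contains no pair of complementary literals. For an active rule $\sigma=(H'\leftarrow B')$ with a head literal $L'$ on $p$, let $\beta(\sigma,p)$ be the disjunction of the literals in $\overline{B'}\cup(H'\setminus\{L'\})$. An empty disjunction is false.

**Definition 14 (Condensed Program).** The program $\mathrm{cond}(\mathbf P)$ contains all inactive rules of $\mathbf P$. For every active rule $(H\leftarrow B)\in P_i$, it also contains

1. the rule $H\cup\{{\sim}p\}\leftarrow B$, for each $p\in H^+$;
2. for each $L\in H$, with $p$ the atom of $L$, the rule
$$L\leftarrow B\wedge\overline{H\setminus\{L\}}\wedge\bigwedge_\sigma\beta(\sigma,p),$$
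where $\sigma$ ranges over the active rules of later programs in whose heads $p$ occurs.

A rule of the second kind stands for the ordinary rules obtained by multiplying out its body.

For example, $\langle\{p;q.\},\{{\sim}p.\}\rangle$ condenses into the four rules

$$p;q;{\sim}p.\qquad p;q;{\sim}q.\qquad q\leftarrow{\sim}p.\qquad{\sim}p.$$

**Theorem 15 (State Condensing).** *For every sequence $\mathbf P$, we have $\mathrm{cond}(\mathbf P)\equiv_{\mathrm{PR}}\bigoplus\mathbf P$. The program $\mathrm{cond}(\mathbf P)$ uses only atoms of $\mathbf P$. If its bodies are not multiplied out, its size is at most quadratic in that of $\mathbf P$.*

Thus $\mathrm{cond}(\langle P,U\rangle)$ defines an operator on ordinary disjunctive programs that has all fourteen properties under PR.

**Corollary 16 (Complexity).** *With the alphabet as part of the input, deciding whether $\bigoplus\mathbf P$ has a stable model is $\Sigma_2^p$-complete. Deciding whether $\bigoplus\mathbf P\equiv_{\mathrm{PR}}\bigoplus\mathbf Q$ is coNP-complete.*

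*Proofs.* See Appendix D. ∎

The first bound equals that for a single disjunctive program [10]. The second equals the known bound for equivalence of non-disjunctive update sequences under future updates [9].

## 7. Uniqueness

Theorem 7 reflects two decisions. A disjunctive rule survives until *all* its head literals are contradicted. And a rule that $J$ satisfies keeps supporting $J$, even if it was contradicted at some earlier point. We show that both decisions follow from associativity, given principles that prescribe neither.

**Definition 17 (Compositional Operator).** An exception-based operator $\otimes$ is *compositional* if it satisfies (P4), Associativity and the following principle under some equivalence that is implied by RR-equivalence and implies SE-equivalence.

- *Conservativity:* $R\otimes U\equiv R\cup U$ whenever $U$ is valid.

Conservativity says that an update which excludes no interpretation is just added. All five exception functions of [18] obey it, since a valid rule forces no truth value. We use three more principles.

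- *Overriding:* every interpretation admissible for $\mathbf P$ is a model of $\bigotimes\mathbf P$.
- *Preservation:* if $J$ satisfies both $U$ and an element $C$ of $R$, then every pair in $C$ with top $J$ is a countermodel of $R\otimes U$.
- *Groundedness:* every stable model $J$ of $\bigotimes\mathbf P$ is a stable model of $\mathrm{sat}(\mathbf P,J)$.

Overriding requires a rule to yield when all its head literals are contradicted, but allows it to yield sooner. Preservation protects a rule only where neither it nor the update is violated. Groundedness forbids support from violated rules.

A program *clashes at $J$* if it has both an arrow that leaves $J$ and the reverse of that arrow.

**Theorem 18 (Uniqueness).** *The operator $\oplus$ is compositional, respects causal rejection on DLPs, and satisfies Overriding, Preservation and Groundedness. Let $\otimes$ be any operator with these properties, and let $\mathbf P$ be a sequence of canonical programs without constraints. Then:*

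1. *every stable model of $\bigoplus\mathbf P$ is a stable model of $\bigotimes\mathbf P$;*
2. *every stable model of $\bigotimes\mathbf P$ at which no program of $\mathbf P$ clashes is a stable model of $\bigoplus\mathbf P$.*

Associativity cannot be dropped from this theorem. Without it, the JU-semantics also has a well-behaved extension to disjunctive programs.

**Proposition 19 (A Justified Update Variant).** *There is an exception-based operator that has all properties assumed in Theorem 18 except Associativity, and that yields the JU-models of every DLP without local cycles. Under RMR-equivalence, it has the first eight properties of Table 1 on arbitrary rule bases.*

Our last result shows what compositional operators cannot do, even without the three further principles. Its second part concerns the suggestion in [18] that context-aware functions might achieve both Associativity and consistency preservation.

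**Proposition 20 (Limits of Compositional Operators).**

1. *No compositional operator captures the JU-semantics, the dynamic stable semantics or the refined dynamic stable semantics on all DLPs without local cycles.*
2. *Let $\otimes$ be compositional, and suppose that $R\otimes U$ has the same models as $R\cup U$ whenever $R$ and $U$ are sets of constraints with a common model. Then there are programs $R$ and $U$, each with a model, such that $R\otimes U$ has none.*

*Proofs.* See Appendix E. ∎

## 8. Conclusion

RE-models have enough room to record which literals of a disjunctive head have been contradicted. Using that room, we obtained an associative exception-based operator on all rule bases, a monotonic semantics that captures its equivalence exactly, and a condensing construction that is sound in every context. This settles three questions raised in [18].

The results have limits. The operator inherits the sensitivity of the UA-semantics to cyclic updates, and it does not resolve conflicts that arise only through chains of rules. Proposition 20 shows that the usual remedies are not available to compositional operators. The uniqueness theorem leaves open how constraints and clashes inside one program may be treated. Finally, the alphabet is finite and propositional, and it remains to be seen whether arrows have a useful counterpart for hybrid knowledge bases.

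## Appendix A. Proofs: Rules as Sets of Arrows

**Proof of Proposition 2.** Let $J$ violate the rule, so that all body literals are true and all head literals are false in $J$. By (1), $e(J,p)$ is a countermodel exactly when $p$ does not occur in the body. Also, $J\triangle p$ satisfies the rule exactly when $p$ occurs in its head or body. As the rule is canonical, both conditions hold exactly when $p$ occurs in the head. ∎

**Proof of Lemma 4.** (1) A pair $(J,J)$ is removed exactly when $J$ is released. A surviving edge has no released endpoint, so it carries an arrow after erasure exactly when it carried that arrow before. Conversely, take an arrow of $C$ on an edge outside $E$. The interpretation that it leaves is not released, and the one that it enters does not violate $C$. So the edge survives. A rigid interpretation is never released. Any other violating interpretation that is not released keeps an arrow, so it does not become rigid.

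(2) By (1), $J$ is released in one of the two steps exactly when some arrow of $C$ leaves $J$ and all such arrows lie on $E\cup E'$. The edges removed by the first clause of Definition 3 in the two steps form $\partial C\cap(E\cup E')$. The other two clauses depend only on which interpretations are released.

(3) No interpretation is released, so nothing is removed.

(4) Since $J$ is not released, the second clause removes no pair with top $J$. If an edge in $C$ with top $J$ has a released endpoint, then it carries an arrow that leaves that endpoint. It therefore belongs to $\partial C\cap E$. ∎

## Appendix B. Proofs: An Associative Exception-Based Operator

The *owner* of an edge in a sequence is the last program that has an arrow on it, if there is one.

**Lemma 21.** *$J$ is admissible if and only if it violates no constraint and, for each $p$, the owner of $e(J,p)$, if it exists, does not have the arrow $(J,p)$.*

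*Proof.* A violated constraint is never overridden. If the owner has the arrow $(J,p)$, then one of its rules is violated and has a head literal that no later rule contradicts. Conversely, let a rule of $P_i$ be violated and let $p$ occur in its head. The rule has the arrow $(J,p)$. If the owner does not have this arrow, then the owner comes after $P_i$ and has the reverse arrow. ∎

**Proof of Theorem 7.** Put $E_i=\bigcup_{j>i}\partial P_j$. By Lemma 4(2), the elements of $\bigoplus\mathbf P$ are the sets $C(\pi)\ominus E_i$ with $\pi\in P_i$. By Lemma 4(1), the arrows of $\bigoplus\mathbf P$ on an edge are those of its owner, and the rigid interpretations are those that violate a constraint. An interpretation is a model exactly when it is not rigid and no arrow leaves it. Lemma 21 now gives the first claim.

Let $J$ be admissible. We show that $\bigoplus\mathbf P$ and $\mathrm{sat}(\mathbf P,J)$ have the same countermodels with top $J$, which gives the second claim.

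If $J$ violates $\pi$, then $J$ is released, and the descendant of $\pi$ contains no pair with top $J$. If $J$ satisfies $\pi$, then by Lemma 4(4) the descendant keeps all such pairs except possibly some edges that have an owner. The owner of such an edge has a rule with an arrow on it that enters $J$. This rule is satisfied by $J$, and its descendant keeps the edge. ∎

**Proof of Theorem 8.** Let $\mathbf P$ be a DLP without local cycles. Rules with inconsistent bodies play no role, so we may assume that it is canonical. A non-disjunctive rule then contradicts a false literal $L$ in $J$ exactly when its head is $\overline L$ and its body is true in $J$. Every UA-model is therefore admissible.

Let $J$ be admissible, and let $\pi$ be a violated rule with head atom $p$. By Lemma 21, the owner of $e(J,p)$ comes later and contains a rule with the complementary head and a true body. No program after the owner has a rule on $p$ with a true body. So this rule is unrejected and rejects $\pi$. Hence $J$ satisfies all unrejected rules.

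It follows that every rejected rule has a head that is false in $J$. The rejected rules in $\mathrm{sat}(\mathbf P,J)$ thus have false bodies, and by (1) they have no countermodel with top $J$. So $J$ is a stable model of the unrejected rules exactly when it is a stable model of $\mathrm{sat}(\mathbf P,J)$. Theorem 7 gives the claim about UA-models.

Acyclic DLPs have no local cycles, and their UA- and JU-models coincide. This gives acyclic justified update, and fact update is a special case. For an arbitrary DLP, pass to canonical rules. This only deletes rules and head literals, so support and causal rejection follow from Theorem 7. ∎

**Proof of Proposition 9.** A rule with an empty body has the arrow $(J,p)$ exactly when $J$ violates it and $J\triangle p$ satisfies it. The first claim follows from Lemma 21 and Theorem 7.

The relation "better" compares truth vectors lexicographically, so best interpretations exist. Let $J$ be subset-minimal among them. It is admissible by the first claim. Suppose that $I\subsetneq J$ and that $(I,J)$ is an RE-model of $\mathrm{sat}(\mathbf P,J)$. By (1), every rule in that set has a head atom in $I$ or a negated head atom outside $J$. Hence $I$ satisfies every rule that $J$ satisfies, so $I$ is also best. This contradicts the choice of $J$. ∎

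**Proof of Theorem 10.** By Lemma 4(1),

$$\partial(U\oplus V)=(\partial U\setminus\partial V)\cup\partial V=\partial U\cup\partial V. \tag{2}$$

Together with Lemma 4(2), this gives

$$(R\oplus U)\oplus V=\big(R\ominus(\partial U\cup\partial V)\big)\cup(U\ominus\partial V)\cup V=R\oplus(U\oplus V), \tag{3}$$

which is Associativity.

If $p$ does not occur in an element, then $J$ and $J\triangle p$ either both violate it or both satisfy it. So $\partial U\cap\partial V=\emptyset$ when $U$ and $V$ share no atom. By Lemma 4(3), the middle expression in (3) is then symmetric in $U$ and $V$. This is Non-interference.

Initialisation, Disjointness and (P1) are immediate from Definition 5. A tautological element has no arrows and stays tautological under erasure. With Lemma 4(3), this gives Tautology, Immunity to Tautologies, (P2.⊤) and (P4) under RR.

Now take a suitable entailment. The properties above, other than (P4), carry over to it. Postulate (P2.1) follows from $R\models R\ominus\partial U$. Postulate (P5) follows from

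$$R\ominus\partial U\models(R\ominus\partial U)\ominus\partial V=R\ominus\partial(U\cup V).$$

Idempotence holds because $R\oplus R=(R\ominus\partial R)\cup R$. If $U\subseteq V$, then (3) equals $(R\oplus V)\cup(U\ominus\partial V)$, and $V\models U\models U\ominus\partial V$. This gives Augmentation. Absorption is the case $U=V$. ∎

## Appendix C. Proofs: Program Equivalence

**Proof of Theorem 12.** (1) An interpretation $J$ is a model of $R$ exactly when it is not rigid and $O=\emptyset$. In that case it violates no element, so $T$ consists of all $I$ for which $(I,J)$ is a countermodel.

(2) The claims about $\top$, $O$ and $M$ follow from Lemma 4(1) and equation (2). For $T$, consider an element $C\ominus\partial U$ that $J$ does not violate. If $J$ violates $C$, then $J$ was released, and no pair with top $J$ remains. Otherwise, by Lemma 4(4), the element has the same pairs with top $J$ as $C$, apart from some edges in $\partial R$. By equation (2), those edges belong to $\partial(R\oplus U)$, so they still contribute to $T$.

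(3) The direct implication follows from (1) and (2). For the converse, suppose that the profiles of $R$ and $S$ differ at $J$. For $N\subseteq\mathcal A$, put

$$\mathrm{In}(N)=\{a(J\triangle p,p)\mid p\in N\},\qquad G=\{s(I,J)\mid I\subsetneq J\}.$$

At $J$, the profile of $\mathrm{In}(N)$ is $(\emptyset,N,\{J\setminus\{p\}\mid p\in N\cap J\})$, and that of $s(I,J)$ is $(\emptyset,\emptyset,\{I\})$. Up to exchanging $R$ and $S$, one of the following cases applies. In each, we use (1) and (2).

- *Only $R$ has profile $\top$.* Take $P=\emptyset$ and $U=\mathrm{In}(\mathcal A)\cup G$. Then $J$ is stable with $S$ but not with $R$.
- *Both profiles are triples and $p\in O_R\setminus O_S$.* Take $P=\emptyset$ and $U=\mathrm{In}(\mathcal A\setminus\{p\})\cup G$. Again $J$ is stable with $S$ but not with $R$.
- *$O_R=O_S$ and $p\in M_R\setminus M_S$.* Then $p\notin O_R$, because $O_S\subseteq M_S$. Take $P=\{a(J,p)\}$ and $U$ as in the previous case. The arrow of $P$ is erased by $R$ but not by $S$, so $J$ is stable only with $R$.
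- *$O_R=O_S$, $M_R=M_S$ and $I\in T_R\setminus T_S$.* Take $P=\emptyset$ and $U=\mathrm{In}(O_S)\cup(G\setminus\{s(I,J)\})$. The third component contributed by $\mathrm{In}(O_S)$ is included in $T_S$, so it does not contain $I$. Hence $J$ is stable only with $R$. ∎

**Proof of Theorem 13.** Profiles turn unions into joins, and a tautological element has the least profile. By Lemma 4, erasure does not increase a profile. So PR-entailment is suitable. Postulate (P4) follows from Theorem 12(2). The proof of Theorem 12(1) shows that profiles determine SE-models.

ER-entailment is a preorder and meets the first two conditions of suitability by its definition. The third follows from $\partial(R\ominus E)\subseteq\partial R$ and $(R\ominus E)\ominus E'=(R\ominus E')\ominus E$. Postulate (P4) follows from (2) and the identity

$$(R\oplus U)\ominus E=\big(R\ominus(\partial U\cup E)\big)\cup(U\ominus E).$$

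Theorem 10 gives the other thirteen properties in both cases.

Taking $E=\emptyset$ shows that ER-equivalence implies RE-equivalence. The programs $\{p.,\,q.\}$ and $\{p.,\ q\leftarrow p.\}$ are RE-equivalent, but only the first has an arrow on $e(\emptyset,q)$. Finally, let $R=\{p.\}$. By suitability, $R\equiv_{\mathrm{ER}}R\cup(R\ominus\partial R)$. The added element is valid and contains $(\emptyset,\{p,q\})$, so these rule bases are not RR-equivalent. ∎

## Appendix D. Proofs: State Condensing

**Proof of Theorem 15.** We compare profiles, using Theorem 12(2) for $\bigoplus\mathbf P$. Both sides have the same rigid interpretations, namely those that violate a constraint of $\mathbf P$.

Inactive rules and rules of the first kind have no arrows. The body of a rule of the second kind does not mention $p$. Moreover, $\beta(\sigma,p)$ is false in $J$ exactly when $\sigma$ has an arrow on $e(J,p)$. So the rules of the second kind built from $\pi$ have precisely those arrows of $\pi$ on whose edges no later program has an arrow. Both sides therefore have the same arrows. They agree on $O$, on $M$, and on the contribution of edges with arrows to $T$.

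It remains to compare the countermodels whose top satisfies the rule. By (1), the top $J$ of a countermodel of $\pi=(H\leftarrow B)$ satisfies $\pi$ exactly when $J\cap H^+\ne\emptyset$. The valid rule $H\cup\{{\sim}p\}\leftarrow B$ has exactly those countermodels of $\pi$ whose top contains $p$. So the rules of the first kind supply the same such pairs as $\pi$.

A rule of the second kind has a countermodel $(I,J)$ with a satisfying top only if its head is an atom $p\in J\setminus I$. Its body then ensures that $(I,J)$ meets condition (1) for $\pi$. Such rules thus supply no further pairs.

If $\mathbf P$ has size $m$, the construction produces $O(m)$ rules, each of size $O(m)$. ∎

**Proof of Corollary 16.** Admissibility can be checked in polynomial time and stability in coNP, so Theorem 7 gives membership in $\Sigma_2^p$. Hardness holds already for one program [10].

Inequivalence is witnessed by an interpretation $J$, together with an atom or a subset of $J$ if both profiles are triples. The witness can be checked in polynomial time by (1), Proposition 2 and Theorem 12(2). For hardness, write a set of clauses as constraints. This program is PR-equivalent to the constraint with an empty body exactly when the clauses are unsatisfiable. ∎

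## Appendix E. Proofs: Uniqueness

Throughout, $\otimes$ is compositional and $\equiv$ is the equivalence from Definition 17. By Associativity and (P4), brackets may be moved freely.

The main tool is a sequence of updates that makes all earlier rules valid while leaving one chosen pair untouched. Fix $X=(I,J)\in\mathcal X$ with $I\ne J$, and an interpretation $K$. For each interpretation $W$, put

$$Z_W=\{a(W\triangle p,p)\mid p\in\mathcal A,\ e(W,p)\ne X\}.$$

Let $\mathbf Z$ list all the programs $Z_W$, with $Z_K$ last. No rule of $\mathbf Z$ has the countermodel $X$.

**Lemma 22 (Clearing).** *Let $\otimes$ satisfy Overriding, and let $\mathbf Q$ be a sequence without constraints. Suppose that every arrow of a rule of $\mathbf Q$ that lies on $X$ leaves a model of $\bigotimes\mathbf Q$ other than $K$. Then there are a valid rule base $G$ and a program $N$, consisting of constraints and rules from $\mathbf Z$, such that $K$ satisfies $N$ and, for every program $P$,*

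$$\bigotimes\langle P,\mathbf Q,\mathbf Z\rangle\equiv(P\otimes N)\cup G.$$

*Proof.* Let $W$ be an interpretation that no arrow of $\mathbf Q$ on $X$ leaves. Consider the initial segment of $\langle\mathbf Q,\mathbf Z\rangle$ that ends with $Z_W$. Any rule in it that $W$ violates precedes $Z_W$ and is not a constraint. Its arrows out of $W$ do not lie on $X$, so $Z_W$ has their reverses. Thus $W$ is admissible, and by Overriding it is a model of the result of this segment. In particular, $K$ is a model of $\bigotimes\langle\mathbf Q,\mathbf Z\rangle$.

Every other interpretation is a model of $\bigotimes\mathbf Q$ by assumption. So each interpretation satisfies the descendants of all rules of $\mathbf Q$ at some stage. Since countermodels are only ever removed, the final descendants of these rules are valid.

A rule of $\mathbf Z$ has just two countermodels, a pair $(W,W)$ and an edge. Its final descendant is therefore the rule itself, the constraint $c(W)$, or a valid element. Collect all valid elements of $\bigotimes\langle\mathbf Q,\mathbf Z\rangle$ in $G$ and the others in $N$. By Conservativity and Associativity,

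$$P\otimes(N\cup G)\equiv P\otimes(N\otimes G)\equiv(P\otimes N)\otimes G\equiv(P\otimes N)\cup G.\qquad∎$$

**Proof of Theorem 18.** A valid rule base has no arrows, so $\oplus$ satisfies Conservativity under RR-equivalence. It is compositional by Theorem 10. Overriding, Groundedness and causal rejection follow from Theorems 7 and 8. Preservation follows from Lemma 4(4), because every edge in $\partial U$ is a countermodel of $U$.

(1) Let $J$ be a stable model of $\bigoplus\mathbf P$. It is admissible, so by Overriding it is a model of $\bigotimes\mathbf P$. Fix $I\subsetneq J$ and put $X=(I,J)$. We must show that $X$ is not an SE-model of $\bigotimes\mathbf P$.

By Theorem 7, $X$ is a countermodel of some rule $\pi\in P_i$ that $J$ satisfies. Choose $i$ maximal and put $\mathbf Q=\langle P_j\rangle_{i<j<n}$. No rule of $\mathbf Q$ has an arrow on $X$. Otherwise, by Lemma 21, the owner of $X$ would have an arrow on $X$ that enters $J$, contrary to the maximality of $i$.

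Apply Lemma 22 with $K=J$. It gives

$$Y:=\bigotimes\langle P_i,\mathbf Q,\mathbf Z\rangle\equiv(P_i\otimes N)\cup G.$$

As $J$ satisfies both $\pi$ and $N$, Preservation makes $X$ a countermodel of $P_i\otimes N$. So $X$ is not an SE-model of $Y$.

The interpretation $J$ is admissible for $\langle P_i,\mathbf Q,\mathbf Z\rangle$: the violated rules from $\mathbf P$ are overridden within $\mathbf Q$, and those from $\mathbf Z$ are overridden by $Z_J$. Hence $J$ is a model of $Y$, and $X$ is a countermodel of $Y$.

No rule of $\mathbf Z$ has this countermodel, and updating never adds countermodels to an old element. So $X$ is already a countermodel of $S=\bigotimes\langle P_i,\mathbf Q\rangle$. Finally,

$$\bigotimes\mathbf P\equiv\Big(\bigotimes\langle P_j\rangle_{j<i}\Big)\otimes S,$$

and the right-hand side includes $S$. Thus $X$ is not an SE-model of $\bigotimes\mathbf P$.

(2) Let $J$ be a stable model of $\bigotimes\mathbf P$ at which no program clashes. By Groundedness and Theorem 7, it suffices to show that $J$ is admissible. Suppose that it is not. By Lemma 21, the owner $P_i$ of some edge $X=e(J,p)$ has the arrow $(J,p)$. Since $P_i$ does not clash at $J$, it does not have the reverse arrow.

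Put $K=J\triangle p$ and $\mathbf Q=\langle P_j\rangle_{i\le j<n}$. Every arrow of $\mathbf Q$ on $X$ leaves $J$. Also, $J$ is a model of $\bigotimes\mathbf Q$, because $\bigotimes\mathbf P$ is equivalent to an update by $\bigotimes\mathbf Q$. So Lemma 22 applies. With $A=\{a(K,p)\}$, it gives

$$\bigotimes\langle A,\mathbf Q,\mathbf Z\rangle\equiv(A\otimes N)\cup G.$$

The interpretation $K$ is admissible for the sequence on the left. Indeed, $a(K,p)$ is overridden by $P_i$, and every other violated rule is overridden by $Z_K$. By Overriding, $K$ is a model of $A\otimes N$.

Let $F$ be the set of facts $\{q.\mid q\in K\}$. Then $K$ is a model of $F\otimes(A\otimes N)$. Each $(I,K)$ with $I\subsetneq K$ is a countermodel of a fact in $F$, and by Preservation it remains a countermodel. So $K$ is a stable model of $\bigotimes\langle F,A,N\rangle$.

This sequence is a DLP, and $K$ violates $a(K,p)$. By causal rejection, $N$ contains a rule with the complementary head and a body true in $K$. The only rule of the form $a(\cdot,\cdot)$ with these properties is $a(J,p)$. But this rule has the countermodel $X$, so it does not occur in $\mathbf Z$. This is a contradiction. ∎

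**Proof of Proposition 19.** For $C\subseteq\mathcal X$ and a set of arrows $A$, consider the arrows of $C$ whose reverses belong to $A$. Let $E$ be the set of their edges, and let $D$ be the set of interpretations that they enter. Define

$$C\oslash A=(C\ominus E)\setminus\{(I,J)\mid J\in D,\ |J\setminus I|\ge2\}.$$

Let $R\oplus'U=(R\oslash A_U)\cup U$, where $A_U$ is the set of arrows of $U$.

The additional removal affects neither violations nor arrows. So Lemma 4 gives $(C\oslash A)\oslash A'=C\oslash(A\cup A')$, and $C\oslash A=C$ if no arrow in $A$ lies on $\partial C$. Hence

$$(R\oplus'U)\oplus'V=\big(R\oslash(A_U\cup A_V)\big)\cup(U\oslash A_V)\cup V.$$

The first eight properties of Table 1 follow under RMR exactly as in the proof of Theorem 10, where only the first equality of (3) was needed for them. Postulate (P4) and Conservativity hold under RR, because valid elements have no arrows.

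In the result of a sequence, each rule has been reduced by the arrows of all later programs. So an interpretation is released from a rule exactly when the rule is overridden, and the models are the admissible interpretations. This gives Overriding and causal rejection. A rule violated by an admissible $J$ keeps no pair with top $J$, which gives Groundedness. If $J$ satisfies $U$, then no arrow of $U$ leaves $J$, so no arrow entering $J$ is reversed. With Lemma 4(4), this gives Preservation.

Now take a DLP without local cycles. All rules violated by $J$ are JU-rejected exactly when $J$ is admissible. A rule that $J$ satisfies has countermodels with top $J$ only if its body is true and its head is an atom $p\in J$. The only edge among these countermodels is $e(J,p)$. The rule is JU-rejected exactly when its arrow on this edge is reversed later. In that case it loses all pairs with top $J$, and otherwise it keeps them all. So the stable models are the JU-models. ∎

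**Proof of Proposition 20.** (1) Put

$$R=\{p.\},\quad U=\{{\sim}p\leftarrow q.\},\quad V=\{p\leftarrow q.\},\quad W=\{q\leftarrow p.\}.$$

Each of the three semantics assigns $\{p,q\}$ to $\langle R,V,W\rangle$. None assigns it to $\langle R,U,V,W\rangle$, where the fact is rejected and only a positive cycle remains. Suppose that $\otimes$ captures one of them.

Write $U\otimes V=G\cup V$, where $G$ contains the descendant of the rule in $U$. Let $K\supseteq\{p,q\}$, and let $F$ be the set of facts for the atoms in $K\setminus\{p\}$. The acyclic DLP $\langle F,U,V\rangle$ is assigned $K$. So $K$ is a model of $F\otimes(G\cup V)$, and hence of $G$. Every other interpretation already satisfies $U$. Thus $G$ is valid, and $U\otimes V\equiv V\otimes G$.

Likewise, $G\otimes W=G'\cup W\equiv W\otimes G'$ for a valid $G'$. Therefore

$$R\otimes U\otimes V\otimes W\equiv R\otimes V\otimes G\otimes W\equiv(R\otimes V\otimes W)\cup G'.$$

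Adding valid elements preserves every stable model. So $\{p,q\}$ is assigned to $\langle R,U,V,W\rangle$, a contradiction.

(2) Take distinct interpretations $J$ and $K$. By assumption, $J$ is not a model of $\{c(J)\}\otimes\{c(K)\}$, so $c(J)$ keeps its only countermodel. By symmetry, both orders of updating give $R=\{c(J),c(K)\}$. Let $U$ contain the constraints $c(W)$ for all other interpretations $W$. Both $R$ and $U$ have models.

Now $R\otimes U\equiv\{c(J)\}\otimes(\{c(K)\}\otimes U)$, and the only model of $\{c(K)\}\otimes U$ is $J$. So $R\otimes U$ has no model other than $J$. Symmetrically, it has no model other than $K$. ∎
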